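# Privately Refining a Cover: Doubly Logarithmic Sample Complexity for Classes of Uniformly Bounded Doubling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhuri and Hsu (2011) showed that a hypothesis class of finite doubling dimension can be learned privately when the data distribution is $\kappa$-smooth with respect to a public reference distribution. Their sample requirement grows as $\log\kappa$. They remarked that naively using the sensitive data to refine their public cover makes the requirement worse.

We show that under approximate differential privacy, refinement improves the dependence on $\kappa$ exponentially. If the disagreement metric has doubling dimension at most $d$ under every distribution, then $\mathrm{poly}(d)\cdot\log\log\kappa$ examples suffice at fixed privacy and accuracy. This holds for proper learning in the non-realizable case. The conclusion is false under pure privacy. It is also false if the doubling dimension is bounded only under the reference distribution.

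The same algorithm learns any finite class $\mathcal H$ of VC dimension $V$ and star number $s$, under all distributions, from $\mathrm{poly}(V,\log s)\cdot\log\log|\mathcal H|$ examples. It extends to VC classes that can be evaluated by a short interactive protocol with comparison queries. The proofs rest on a structure theorem for Boolean matrices with small VC dimension and star number. Our algorithms are not computationally efficient.

## 1 Introduction

A differentially private learner cannot, in general, handle continuous data without prior knowledge. Chaudhuri and Hsu (2011) proposed to supply this knowledge as a reference distribution $\mathcal U$. The unlabeled data distribution $\mathcal D$ is promised to give each set at most $\kappa$ times its mass under $\mathcal U$. Their learner covers the hypothesis class at scale about $\epsilon/\kappa$ under $\mathcal U$ and runs the exponential mechanism on the cover. Its sample requirement is proportional to $d\log\kappa$, where $d$ is a doubling dimension.

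The factor $\log\kappa$ counts the bits of precision at which the data may live, and it can dominate the cost of learning. Yet a cover adapted to $\mathcal D$ has size independent of $\kappa$. One would therefore like to start from a coarse cover and refine it privately, only where the data requires. The obstacle is that there are $\log\kappa$ scales, and a private decision at each scale consumes privacy. For thresholds, binary search over the scales avoids this. In a general class the good hypotheses can branch at every scale, so there is no single path to search.

We overcome this obstacle for every class whose doubling dimension is at most $d$ under all distributions. In the realizable case, our learner has error $\epsilon$ and confidence $1-\beta$, with $(\alpha,\delta)$-privacy, given

$$\tilde O\left(\frac{d^5\left(d+\log\log\frac{\kappa}{\epsilon\beta}\right)+d^2\log\frac1{\delta\beta}}{\alpha\epsilon}\right)$$

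examples. A second learner is proper and handles arbitrary label noise, with $\epsilon^3$ in place of $\epsilon$.

The analysis uses only two consequences of the doubling assumption: the VC dimension is $O(d)$, and the *star number* is less than $2^d$. For finite classes, we thus replace the generic cost $\log|\mathcal H|$ by $\log\log|\mathcal H|$, while paying only polylogarithmically in the star number.

The main idea is to measure progress combinatorially, with no reference to scale. View the class as a Boolean matrix of points against hypotheses, and track its largest identity submatrix and its largest complemented identity submatrix. One of these can be halved only $O(\log s)$ times before the matrix becomes constant. We prove a dichotomy for any set of point–hypothesis pairs:

- Either a short message halves one of the two quantities for a noticeable fraction of the pairs.
- Or there is a balanced question that the point and the hypothesis can each answer alone, and on which they almost always agree.

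Long runs of the second case cost almost nothing. If all nearly optimal hypotheses give the same answers, those answers are stable and can be released together. If two of them give different answers, then one disagrees with the point, and this disagreement itself forces a halving.

Our assumption is stronger than that of Chaudhuri and Hsu, and Section 3 shows that some strengthening is necessary. The assumption excludes linear separators in three or more dimensions, and we prove nothing for arbitrary VC classes. We do not know whether $\log\log\kappa$ can be lowered to $\log^*\kappa$ while keeping a polynomial dependence on $d$.

Section 2 fixes notation. Section 4 gives the structure theorem and the learners, and Section 5 extends them to protocols. Most proofs are in the appendix.

### 1.1 Related work

The closest work is Chaudhuri and Hsu (2011). Haghtalab et al. (2020) also study private learning under smoothness. Blanchard et al. (2026) characterize the families of distributions under which all VC classes are privately learnable. These learners select from a fixed public cover, at the logarithmic cost established by Kasiviswanathan et al. (2008).

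The other general upper bound is nearly linear in the Littlestone dimension (Moran and Yan, 2026). For thresholds, that dimension is already of order $\log|\mathcal H|$. Much weaker dependence on the domain size is known for particular families:

- thresholds (Beimel et al., 2013; Bun et al., 2015; Cohen et al., 2023);
- classes of VC dimension one (Yan, 2025);
- halfspaces (Karni and Tsfadia, 2026);
- Boolean combinations of such classes, at a cost polynomial in the number of components (Alon et al., 2020; Karni and Tsfadia, 2026).

Nissim et al. (2026) asked for a general bound polynomial in the VC dimension and in $\log^*$ of the Littlestone dimension. Yu et al. (2027) report that Stemmer and Tsfadia have refuted this. They also characterize the sample complexity by the expansion of sets of samples, a quantity that must still be estimated for each class. We know of no earlier bound polynomial in $V$, $\log s$ and $\log\log|\mathcal H|$.

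**Origins of the techniques.** The star number and its relation to the doubling dimension are due to Hanneke and Yang (2015). The leave-one-out bound on disagreement regions appears in Hanneke (2016). Atminas (2022) partitions bipartite graphs with no large induced matching or co-matching into boundedly many threshold-like blocks, but his bounds are not polylogarithmic in the excluded size. Our halving step is analogous to the rank-halving argument of Nisan and Wigderson (1995).

Releasing a stable common prefix comes from the threshold learners above. Distance to instability comes from Dwork and Lei (2009). Using a few test points to identify a hypothesis is standard in learning with public data (Alon, Bassily and Moran, 2019), though our test points are never revealed. The majority step follows Nisan's minimax proof of the hard-core lemma (Impagliazzo, 1995).

## 2 Preliminaries

### 2.1 Privacy model

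A dataset is a sequence $S\in(\mathcal X\times\{0,1\})^n$. The distance between two datasets is the number of positions at which they differ.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is *$(\alpha,\delta)$-private* if, for all $S,S'$ at distance one and all sets $O$ of outputs,
$$\Pr[\mathcal A(S)\in O]\le e^\alpha\Pr[\mathcal A(S')\in O]+\delta .$$

Both features and labels are protected. The case $\delta=0$ is *pure* privacy.

### 2.2 Learning model

Examples are drawn independently from a distribution $\mathcal P$ with marginal $\mathcal D$ on $\mathcal X$. Let $\mathrm{err}(h)=\Pr_{\mathcal P}[h(x)\ne y]$, and let $L_S(h)$ be the number of mistakes of $h$ on $S$. The class $\mathcal H$ consists of at least two measurable functions $\mathcal X\to\{0,1\}$. The problem is *realizable* if some $h\in\mathcal H$ has error zero. A learner is *proper* if its output lies in $\mathcal H$.

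Following Chaudhuri and Hsu, $\mathcal D$ is *$\kappa$-smooth* with respect to $\mathcal U$ if $\mathcal D(A)\le\kappa\,\mathcal U(A)$ for all measurable $A$. The learner knows $\mathcal U$ and $\kappa$.

Throughout, $\alpha\in(0,1]$ and $\epsilon,\beta,\delta\in(0,1/2)$. The notation $\tilde O$ hides only universal constants and powers of $\log(1/\epsilon)$.

### 2.3 Additional definitions and notation

**Doubling dimension.** The disagreement metric is $\rho_{\mathcal D}(h,h')=\Pr_{x\sim\mathcal D}[h(x)\ne h'(x)]$. It has doubling dimension at most $d$ if every ball is covered by at most $2^d$ balls of half the radius. We say that $\mathcal H$ has *uniform doubling dimension* at most $d$ if this holds for every $\mathcal D$.

**Star number.** A *star* of size $s$ consists of points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s$ such that $h_i(x_j)\neq h_0(x_j)$ exactly when $i=j$. The *star number* is the largest size of a star. It is at least the VC dimension.

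**Lemma 1.** *If $\mathcal H$ has uniform doubling dimension at most $d$, then its star number is less than $2^d$ and its VC dimension is at most $6(d+1)$.*

**Rectangles.** Given a finite class $\mathcal G$, let $Z\subseteq\mathcal X$ contain one point for each vector $(h(x))_{h\in\mathcal G}$ that occurs. A *rectangle* is a set $Y\times F$ with $Y\subseteq Z$ and $F\subseteq\mathcal G$. It is *constant* if $h(x)$ is the same for all its pairs $(x,h)$.

## 3 Lower bounds

Thresholds have constant uniform doubling dimension. Under pure privacy they can require $\Omega(\log\kappa)$ examples (Chaudhuri and Hsu, 2011; Feldman and Xiao, 2014), so our results need $\delta>0$. Under approximate privacy with suitably small $\delta$, they can still require $\Omega(\log^*\kappa)$ examples (Alon, Livni, Malliaris and Moran, 2019).

A bound on the doubling dimension under $\mathcal U$ alone does not suffice either.

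**Proposition 1.** *There are $\mathcal H$ and $\mathcal U$ such that $(\mathcal H,\rho_{\mathcal U})$ has doubling dimension at most $1$, but learning to expected error below $1/4$ under all realizable $\kappa$-smooth distributions requires $\Omega(\log\kappa)$ examples, even without privacy.*

*Proof.* Let $\mathcal H$ contain all functions on $\{1,2,\dots\}$, and let $\mathcal U(i)=3\cdot4^{-i}$. Given a radius $r>0$, let $i$ be the least index with $\mathcal U(i)\le r$. The members of a ball of radius $r$ agree below $i$. Splitting them by their value at $i$ gives two sets of diameter at most $4^{-i}\le r/3$.

The uniform distribution on $\{1,\dots,k\}$ is $4^k$-smooth. With a uniformly random target and at most $k/2$ examples, at least half of these points are unseen. The expected error is then at least $1/4$. $\square$

## 4 Upper bounds for learning with $(\alpha,\delta)$-privacy

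### 4.1 Routers

The algorithm refines a public cover $\mathcal G$ using trees that are fixed before it sees the data.

**Definition 2.** A *router* for a rectangle $Y\times F$ is a finite rooted binary tree with a list of rectangles at each node. Some members of $Y$ and $F$ are assigned to one leaf each, and are called *routed*. For routed $x$ and $h$, let $x\wedge h$ be the lowest common ancestor of their leaves.

The router *serves* $(x,h)$ if both are routed and $(x,h)$ lies in a rectangle listed at $x\wedge h$. We require that it serve every routed pair for which $x\wedge h$ is an internal node. It has *width* $K$ if its depth is less than $K$ and each list has at most $K$ entries.

**Definition 3.** Fix $K$. A constant rectangle has *order* $0$. A rectangle has order at most $j+1$ if it has order at most $j$, or if all its pairs are served by a family of at most $K$ routers of width $K$ that list only rectangles of order at most $j$.

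The following structure theorem is our main technical result.

**Theorem 1.** *Let $\mathcal G$ be a finite class with VC dimension at most $V$ and star number at most $s$, where $V,s\ge1$. Put*
$$\Delta=\lceil10\ln(|Z||\mathcal G|)\rceil+1,\qquad K=2(18s\Delta)^{2V},\qquad P=2\lceil\log_2(s+2)\rceil .$$
*Then $Z\times\mathcal G$ has order at most $P$ at width $K$. Moreover,*
$$\ln K=O\big(V(\ln(s+2)+\ln\ln(16|\mathcal G|))\big).$$

### 4.2 Algorithm

Suppose $Z\times\mathcal G$ has order at most $P$ at width $K$. For each non-constant rectangle of finite order, fix routers that witness its least order. Fix also an ordering of $\mathcal G$ for breaking ties, and a default hypothesis in $\mathcal G$.

The first component turns a short *advice string* $w\in W_m=\{0,\dots,K-1\}^{3mP}$ into a hypothesis. It consults the data and is not itself private.

> **Procedure $\mathrm{Dec}(w,S)$.** Set $F=\mathcal G$. Run the following block $m$ times, and then return the first member of $F$.
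>
> Set $R=Z\times\mathcal G$ and perform $P$ steps. In each step, read the next triple $(i,k,j)$ of $w$. If $R$ is not constant:
>
> 1. Take router $i$ of $R$. Among the routed members of $F$, find the one minimizing $L_S$.
> 2. Let $u$ be the ancestor at depth $k$ of its leaf.
> 3. Replace $R$ by rectangle $j$ in the list at $u$. Intersect $F$ with the hypothesis side of this rectangle.
>
> If any operation is undefined, return the default hypothesis.

The advice gives only the *depth* of $u$. The node itself, whose name may be exponentially longer, is recovered from the data.

The second component privately selects advice whose meaning is stable. It takes a finite set $W$ and a function $f(w,S)$ whose value is a hypothesis or $\bot$.

> **Procedure $\mathrm{Select}(S,W,f)$.**
>
> 1. If $f(w,S)=\bot$, put $q(w,S)=0$. Otherwise let $q(w,S)$ be the distance from $S$ to the nearest $S'$ with $f(w,S')\ne f(w,S)$, or $n+1$ if there is none.
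> 2. Add a dummy option with score $\theta=1+\frac2\alpha\ln(|W|/\delta)$.
> 3. Draw an option with probability proportional to $\exp(\alpha\cdot\text{score}/2)$.
> 4. Return $f(w,S)$ for the drawn $w$. If this is $\bot$, or the dummy was drawn, return the default hypothesis.

Let $m(\gamma)=O((V/\gamma)\ln(1/\gamma))$ be the net size in Lemma 2(c). Both learners take $\mathcal G\subseteq\mathcal H$ to be a smallest $r$-cover of $(\mathcal H,\rho_{\mathcal U})$, and then run Select.

> **Algorithm $\mathcal A_1$.** Use $r=\epsilon/(4\kappa)$, $m=m(\epsilon/4)$ and $W=W_m$. Let $g=\mathrm{Dec}(w,S)$. Put $f(w,S)=g$ if $L_S(g)\le\min_{\mathcal G}L_S+\epsilon n/2$, and $\bot$ otherwise.
>
> **Algorithm $\mathcal A_2$.** Use $r=\epsilon\beta/(384\kappa)$, $m=m(1/8)$ and $W=W_m^t$, where $t$ is the least odd integer with $t\ge8\ln(8/\epsilon)$. Let $g$ be the majority vote of the $t$ decoded hypotheses. Put $f(w,S)=g$ if $L_S(g)\le\epsilon n/2$, and $\bot$ otherwise.

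### 4.3 Privacy and learning guarantees

**Theorem 2.** *Algorithms $\mathcal A_1$ and $\mathcal A_2$ are $(\alpha,\delta)$-private on all inputs.*

*Proof.* Let $S,S'$ be at distance one. If $f(w,S)=f(w,S')$, the two scores of $w$ differ by at most one. Otherwise both scores lie in $\{0,1\}$. So the drawn option is $(\alpha,0)$-private (McSherry and Talwar, 2007).

The dummy, and every $w$ with $q(w,S)\ge2$, give the same output on $S$ and $S'$. On input $S$, the remaining options have total probability at most $|W|e^{\alpha(1-\theta)/2}=\delta$. $\square$

In the next two theorems, $\mathcal H$ has VC dimension $V$ and finite star number $s$, and $\mathcal D$ is $\kappa$-smooth with respect to $\mathcal U$. Write
$$\ell=\ln(s+2),\qquad\lambda=\ln\ln\frac{16\kappa}{\epsilon\beta}.$$

**Theorem 3.** *With probability at least $1-\beta$, Algorithm $\mathcal A_1$ returns $g\in\mathcal H$ with $\mathrm{err}(g)\le\inf_{\mathcal H}\mathrm{err}+\epsilon$, once $n$ exceeds*
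$$\tilde O\left(\frac{V^3\ell^2(\ell+\lambda)}{\alpha\epsilon^3}+\frac{V\ell\ln(1/(\delta\beta))}{\alpha\epsilon^2}\right).$$

**Theorem 4.** *In the realizable case, with probability at least $1-\beta$, Algorithm $\mathcal A_2$ returns a majority vote $g$ with $\mathrm{err}(g)\le\epsilon$, once $n$ exceeds*
$$\tilde O\left(\frac{V^3\ell^2(\ell+\lambda)+V\ell\ln(1/(\delta\beta))}{\alpha\epsilon}\right).$$

**Corollary 1.**

1. *If $\mathcal H$ has uniform doubling dimension at most $d$, where $d\ge1$, both theorems hold with $d$ in place of $V$ and $\ell$.*
2. *If $\mathcal H$ is finite and the algorithms use $\mathcal G=\mathcal H$, both theorems hold for every marginal $\mathcal D$, with $\lambda=\ln\ln(16|\mathcal H|)$.*

### 4.4 Example

Suppose each record has a category $u\in\{1,\dots,N\}$ and a real measurement $z$. Take any family of functions $\psi:\{1,\dots,N\}\to\mathbb R$, and let $h_\psi(u,z)=\mathbb 1[z\ge\psi(u)]$. Assume only that this class has VC dimension $V$. It need not have any algebraic description.

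Within one category, a star has at most one point on each side of the threshold of $h_0$, because flipping the farther of two points also flips the nearer. So $s\le2N$.

At fixed privacy and accuracy, a public cover gives the bound $O(V\log\kappa)$. Learning the categories separately costs $\Omega(N)$. Theorem 3 gives $O(V^3\log^2N\,(\log N+\log\log\kappa))$.

## 5 Upper bounds from interactive protocols

Feldman and Xiao (2014) showed that the sample complexity of pure private learning is governed by the *one-way* communication cost of computing $h(x)$. Under approximate privacy, we can also exploit interaction and comparisons.

**Definition 4.** A *protocol of depth $c$* for $\mathcal H$ is a binary tree of depth at most $c$. Each internal node has a query $\varphi:\mathcal X\times\mathcal H\to\{0,1\}$, and each leaf has a bit. For every $(x,h)$, following the answers must lead to a leaf labeled $h(x)$. The VC dimension and star number of a query are those of $\{\varphi(\cdot,h):h\in\mathcal H\}$.

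A bit announced by either side is a query of star number at most one. A comparison $\mathbb 1[a(x)\ge b(h)]$, for arbitrary real functions $a$ and $b$, has VC dimension at most one and star number at most two.

**Theorem 5.** *Let $\mathcal H$ have VC dimension at most $V$ and a protocol of depth $c$ whose queries have VC dimension at most $V$ and star number at most $s$, where $c,V,s\ge1$. Let $\ell=\ln(s+2)$. Then Theorems 3 and 4 hold, even if the star number of $\mathcal H$ is infinite, after replacing*
$$V^3\ell^2(\ell+\lambda)\ \text{ by }\ c^2V^3\ell^2(\ell+V+\lambda),\qquad V\ell\ \text{ by }\ cV\ell .$$

A protocol of depth $c$ can contain $2^c-1$ different queries, so bounds for Boolean combinations would be exponential in $c$.

For an example, let each record have a category among $N$ and $p$ real features. Let each hypothesis apply, in each category, an axis-parallel decision tree of depth $k$. The point announces its category. Then, $k$ times, the hypothesis announces a feature and the two sides make a comparison. Finally the hypothesis announces the label. Every such class of VC dimension $V$ is therefore properly learnable under $\kappa$-smooth distributions from $\mathrm{poly}(V,k,\log N,\log p)\cdot\log\log\kappa$ examples, at fixed privacy and accuracy.

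## A Standard facts

**Lemma 2.** *Let $\mathcal C$ be a class of VC dimension at most $V$, where $V\ge1$, and let $\gamma\in(0,1/2)$. There is a universal constant $C$ for which the following hold.*

*(a) $\mathcal C$ realizes at most $(M+1)^V$ patterns on any $M$ points.*

*(b) Under every distribution, $\mathcal C$ has a $\gamma$-cover of size at most $e(V+1)(2e/\gamma)^V$.*

*(c) For every finitely supported distribution, there is a sequence of $m(\gamma)=\lceil C(V/\gamma)\ln(1/\gamma)\rceil$ points such that any two hypotheses agreeing on these points are at distance at most $\gamma$.*

*(d) Let $\mathcal C$ be finite. If $n\ge C(V+\ln(1/\beta))/\gamma^2$, then with probability at least $1-\beta/3$ all empirical errors are within $\gamma$ of the true errors. If $n\ge C(V\ln(1/\gamma)+\ln(1/\beta))/\gamma$, then with probability at least $1-\beta/3$ every hypothesis of empirical error at most $\gamma/2$ has true error at most $\gamma$.*

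*(e) Majority votes of $t$ members of $\mathcal C$ have VC dimension at most $CtV\ln(2t)$.*

*(f) The dual class, in which points and hypotheses exchange roles, has VC dimension less than $2^{V+1}$.*

Parts (b), (c) and (f) are from Haussler (1995), Haussler and Welzl (1987) and Assouad (1983). For the others, see Anthony and Bartlett (1999).

*Proof of Lemma 1.* Take the uniform distribution on the points of a star of size $s$. All distances are multiples of $1/s$. The ball of radius $1/s$ around $h_0$ contains $s+1$ different patterns, while a ball of radius $1/(2s)$ contains only one. So $s+1\le2^d$.

Now take the uniform distribution on $V$ shattered points. A ball of radius $1/2$ contains at least $2^{V-1}$ patterns. By Hoeffding's inequality, a ball of radius $1/4$ contains at most $2^Ve^{-V/8}$. Hence $e^{V/8}\le2^{d+1}$, which gives $V\le6(d+1)$. $\square$

## B Proof of Theorem 1

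Lemmas 3 and 4 use only the Boolean matrix $(h(x))$ on $Z\times\mathcal G$ and the bounds $V$ and $s$. They do not require its rows or columns to be distinct.

### B.1 The potential

For a rectangle $R=Y\times F$ and $\sigma\in\{0,1\}$, let $\mu_\sigma(R)$ be the largest $k$ for which there are $x_1,\dots,x_k\in Y$ and $h_1,\dots,h_k\in F$ with
$$h_i(x_j)=\sigma\iff i\ne j .$$

This quantity can only decrease on passing to a subrectangle. If $R$ is not constant, then $\mu_0(R),\mu_1(R)\ge1$. Also $\mu_\sigma(R)\le s+1$, because $h_k$ is the center of a star on $x_1,\dots,x_{k-1}$.

Fix a non-constant $R=Y\times F$. Call a subrectangle $R'$ *reduced* if $\mu_\sigma(R')\le\mu_\sigma(R)/2$ for some $\sigma$. For $A\subseteq F$, let
$$Y_\sigma(A)=\{x\in Y:\ h(x)=\sigma\text{ for all }h\in A\}.$$

**Lemma 3.** *For all $A,B\subseteq F$ and $\sigma\in\{0,1\}$, at least one of $Y_\sigma(B)\times A$ and $Y_\sigma(A)\times B$ is reduced.*

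*Proof.* Take a largest configuration for $\mu_\sigma$ in each rectangle. Every hypothesis of one configuration has value $\sigma$ at every point of the other. So their concatenation is a configuration in $R$, and
$$\mu_\sigma(Y_\sigma(B)\times A)+\mu_\sigma(Y_\sigma(A)\times B)\le\mu_\sigma(R).\qquad\square$$

### B.2 Constructing one router

Let $\Delta$ and $K$ be as in Theorem 1, and put $\eta=1/(18\Delta)$.

**Lemma 4.** *For every nonempty $E\subseteq R$, there is a router for $R$ of width $K$ that lists only reduced rectangles and serves at least $\eta|E|/2$ pairs of $E$.*

*Proof.* We grow the tree from the root. Each node $u$ has sets $Y^u\subseteq Y$ and $F^u\subseteq F$, equal to $Y$ and $F$ at the root. The sets at the two children of $u$ will be disjoint subsets of those at $u$. A point or hypothesis is routed to a leaf if it belongs to the corresponding set at that leaf.

Put $E^u=E\cap(Y^u\times F^u)$. If $E^u$ is empty, make $u$ a leaf with an empty list. Otherwise let $e=(x,h)$ and $e'=(x',h')$ be independent uniform elements of $E^u$, and proceed as follows.

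**Step 1: cells.** Put $M=18s\Delta-1$. Draw $z_1,\dots,z_{M+1}$ independently from the distribution of $x$, and fix $h\in F^u$. Call an index $i$ *critical* if some member of $F^u$ differs from $h$ at $z_i$ and agrees with it at every $z_j$ with $j\ne i$.

The critical points form a star with center $h$, so there are at most $s$ of them. By symmetry, the last index is critical with probability at most $s/(M+1)=\eta$.

Partition $F^u$ into *cells* according to the values at $z_1,\dots,z_M$, and write $[h]$ for the cell of $h$. The last index is critical exactly when $z_{M+1}$ is not constant on $[h]$. Averaging over $h$, we can fix $z_1,\dots,z_M$ so that
$$\Pr_{e,e'}\big[x'\text{ is not constant on }[h]\big]\le\eta. \tag{1}$$
By Lemma 2(a), there are at most $(M+1)^V$ cells.

**Step 2: the list.** List at $u$ all reduced rectangles of the form $Y_\sigma(B)\times A$, where $A$ and $B$ are cells. There are at most $2(M+1)^{2V}=K$ of them. Call a pair *covered* if it lies in one of these rectangles.

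If at least an $\eta$ fraction of $E^u$ is covered, make $u$ a leaf. For the next two steps, assume that the covered fraction is less than $\eta$.

**Step 3: choosing a pivot.** Write $e\to e'$ if $h'(x)=1$ and $h(x')=0$. We never have both $e\to e'$ and $e'\to e$.

Let $T$ be the set of $e'$ with $\Pr_e[e\to e']>0.9$, and suppose that it has probability $p>0$. Then
$$p(p-0.1)<\Pr[e,e'\in T\text{ and }e\to e']\le p^2/2,$$
so $p<0.2$. The same bound holds with the arrows reversed.

Call $e$ *undecided* for $e'$ if $x'$ is not constant on $[h]$, or $x$ is not constant on $[h']$. By (1) and symmetry, this has probability at most $2\eta$. By Markov's inequality, at most a quarter of the choices of $e'$ leave more than an $8\eta$ fraction of $E^u$ undecided.

Since $0.2+0.2+0.25+\eta<1$, we can fix a pivot $e'=(x',h')\in E^u$ such that:

1. $e'$ is not covered;
2. at most an $8\eta$ fraction of $E^u$ is undecided for $e'$;
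3. $\Pr_e[e\to e']\le0.9$ and $\Pr_e[e'\to e]\le0.9$.

**Step 4: the children.** For $\sigma\in\{0,1\}$, give the child $u\sigma$ the sets
$$Y^{u\sigma}=Y^u\cap Y_\sigma([h']),\qquad F^{u\sigma}=\{h\in F^u:\ x'\in Y_{1-\sigma}([h])\}.$$

Consider any $x\in Y^{u\sigma}$ and $h\in F^{u(1-\sigma)}$, whether or not $(x,h)\in E$. Then $x'\in Y_\sigma([h])$, so the rectangle $Y_\sigma([h])\times[h']$ contains the pivot. The pivot is not covered, so this rectangle is not reduced.

By Lemma 3, $Y_\sigma([h'])\times[h]$ is reduced, and it is therefore listed at $u$. It contains $(x,h)$. Thus every pair sent to different children is covered, as Definition 2 requires.

**Step 5: counting.** Each $e\in E^{u1}$ satisfies $e\to e'$, and each $e\in E^{u0}$ satisfies $e'\to e$. So $|E^{u\sigma}|\le0.9|E^u|$. Since $|E|\le|Z||\mathcal G|$, the tree has depth at most $\Delta<K$.

A pair of $E^u$ that lies in neither $E^{u0}$ nor $E^{u1}$ is undecided or covered. There are at most $9\eta|E^u|$ such pairs. The sets $E^u$ at a given depth are disjoint, so at most $9\eta\Delta|E|=|E|/2$ pairs are lost in the whole tree.

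The remaining pairs belong to the sets $E^u$ at the leaves. At each leaf, at least an $\eta$ fraction of them is covered, and hence served. $\square$

### B.3 Completing the proof

Apply Lemma 4 repeatedly, each time to the pairs of $R$ that are not yet served. After at most $36\Delta\ln(|Z||\mathcal G|)+1\le4\Delta^2\le K$ applications, every pair is served.

Define
$$\Phi(R)=\sum_{\sigma\in\{0,1\}}\lceil\log_2(\mu_\sigma(R)+1)\rceil .$$
Each summand is the number of binary digits of $\mu_\sigma(R)$. So every reduced subrectangle $R'$ of a non-constant $R$ has $\Phi(R')\le\Phi(R)-1$. By induction, every rectangle $R$ has order at most $\Phi(R)\le P$.

Finally, suppose the points of $Z$ realize all patterns on some $k$ hypotheses. Then $\mu_0(Z\times\mathcal G)\ge k$, so $k\le s+1$. Lemma 2(a), applied to the dual class, gives $|Z|\le(|\mathcal G|+1)^{s+1}$. Hence $\Delta=O(s\ln(2|\mathcal G|))$, and the bound on $\ln K$ follows. $\square$

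## C Proofs of the learning guarantees

### C.1 Some lemmas

Put
$$\tau=\left\lceil\frac2\alpha\ln\frac{6|W|}{\delta\beta}\right\rceil .$$
Call $w\in W_m$ *stable* at $S$ if $\mathrm{Dec}(w,S')=\mathrm{Dec}(w,S)$ for all $S'$ within distance $\tau$ of $S$.

**Lemma 5.** *For every dataset $S$ and all $x_1,\dots,x_m\in\mathcal X$, there are a stable $w\in W_m$ and an $h\in\mathcal G$ such that*
$$L_S(h)\le\min_{\mathcal G}L_S+2\tau mP$$
*and $\mathrm{Dec}(w,S)$ agrees with $h$ on $x_1,\dots,x_m$.*

*Proof.* Replace each test point by its representative in $Z$. We build $w$ one triple at a time, using one block for each test point $x$. We keep a hypothesis $h$, initially a minimizer of $L_S$, and maintain two invariants:

- $h\in F$ and $(x,h)\in R$;
- the state $(R,F)$ is the same for all $S'$ within distance $\tau$ of $S$.

Resetting $R$ at the start of a block preserves both. If $R$ is constant, any triple will do.

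Otherwise choose a router of $R$ that serves $(x,h)$. Let
$$\mathcal N=\{g\in F:\ g\text{ is routed and }L_S(g)\le L_S(h)+2\tau\}.$$
This set contains $h$. The nodes $x\wedge g$, for $g\in\mathcal N$, all lie on the path from the root to the leaf of $x$. Let $u$ be the one closest to the root. The leaf of every member of $\mathcal N$ lies in the subtree of $u$.

If $u$ is internal, choose $g\in\mathcal N$ with $x\wedge g=u$. If $u$ is a leaf, choose $g=h$. In both cases $(x,g)$ is served, so it lies in a rectangle listed at $u$. Let the next triple name the router, the depth of $u$, and this rectangle.

Take $S'$ within distance $\tau$ of $S$, and let $\hat h$ be the minimizer that Dec finds on $S'$. Then
$$L_S(\hat h)\le L_{S'}(\hat h)+\tau\le L_{S'}(h)+\tau\le L_S(h)+2\tau .$$
So $\hat h\in\mathcal N$, and Dec recovers the same node $u$. Replacing $h$ by $g$ restores the invariants and increases $L_S(h)$ by at most $2\tau$.

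Each such step lowers the order of $R$. So at the end of the block $R$ is constant, and all members of $F$ agree at $x$. The set $F$ only shrinks. At the end of the last block, its first member therefore agrees with $h$ at every test point. $\square$

**Lemma 6.** *Let $n\ge\tau$. Suppose that for some $w\in W$, the value $f(w,S')$ is the same hypothesis for all $S'$ within distance $\tau$ of $S$. Then with probability at least $1-\beta/3$, Select draws some $w'\in W$ with $f(w',S)\ne\bot$.*

*Proof.* We have $q(w,S)\ge\tau+1$. The dummy and the options with value $\bot$ have total weight at most $e^{\alpha\theta/2}+|W|\le2e^{\alpha\theta/2}$. Their probability is at most $2e^{\alpha(\theta-\tau-1)/2}\le\beta/3$. $\square$

We also use two facts about the cover. By smoothness, an $r$-cover under $\mathcal U$ is a $\kappa r$-cover under $\mathcal D$. By Lemma 2(b) and $V\le s$, both algorithms have $\ln\ln(16|\mathcal G|)=O(\ell+\lambda)$. Theorem 1 then gives
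$$P=O(\ell),\qquad\ln K=O(V(\ell+\lambda)). \tag{2}$$

### C.2 Proof of Theorem 3

Assume $n\ge16\tau mP/\epsilon$. Choose test points by Lemma 2(c), for the empirical distribution of $S$ and $\gamma=\epsilon/4$. Lemma 5 gives a stable $w$ whose output $g$ satisfies
$$L_S(g)\le\min_{\mathcal G}L_S+2\tau mP+\epsilon n/4 .$$
For $S'$ within distance $\tau$ of $S$, it follows that
$$L_{S'}(g)-\min_{\mathcal G}L_{S'}\le2\tau mP+\epsilon n/4+2\tau\le\epsilon n/2 .$$
So $f(w,S')=g$ for all such $S'$. By Lemma 6, with probability at least $1-\beta/3$, the output has empirical error within $\epsilon/2$ of the best in $\mathcal G$.

Apply Lemma 2(d) with $\gamma=\epsilon/8$. Except with further probability $\beta/3$, the true error of the output is at most
$$\min_{\mathcal G}\mathrm{err}+3\epsilon/4\le\inf_{\mathcal H}\mathrm{err}+\epsilon .$$

Since $\ln|W|=3mP\ln K$, the assumed lower bound on $n$ is
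$$O\left(\frac{mP\,\big(mP\ln K+\ln(1/(\delta\beta))\big)}{\alpha\epsilon}\right).$$
Substituting $m=\tilde O(V/\epsilon)$ and (2) gives the stated bound. That bound also covers the requirement of Lemma 2(d). $\square$

### C.3 Proof of Theorem 4

Assume $n\ge256\tau mP/\epsilon$. Some member of $\mathcal G$ has error at most $\epsilon\beta/384$. By Markov's inequality, $\min_{\mathcal G}L_S\le\epsilon n/128$ with probability at least $1-\beta/3$. Fix such an $S$.

Let $\Omega$ be the convex set of distributions on the $n$ examples that give each example weight at most $8/(\epsilon n)$. For $\omega\in\Omega$, choose test points by Lemma 2(c) with $\gamma=1/8$. The hypothesis $h$ of Lemma 5 makes at most $\epsilon n/64$ mistakes, so its error under $\omega$ is at most $1/8$. Hence some stable string decodes to a hypothesis with error at most $1/4$ under $\omega$.

By the minimax theorem, there is a distribution on stable strings whose expected error is at most $1/4$ under every $\omega\in\Omega$. Fewer than $\epsilon n/8$ examples are misclassified with probability greater than $1/4$. Otherwise the uniform distribution on those examples would lie in $\Omega$ and violate this bound.

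Draw $t$ strings independently from this distribution. By Hoeffding's inequality, their majority errs on each remaining example with probability at most $e^{-t/8}\le\epsilon/8$. So some $t$-tuple of stable strings has a majority $g$ with $L_S(g)\le\epsilon n/4$.

On every $S'$ within distance $\tau$, this tuple yields the same $g$, and $L_{S'}(g)\le\epsilon n/4+\tau\le\epsilon n/2$. By Lemma 6, with probability at least $1-\beta/3$, the output is a majority vote with empirical error at most $\epsilon/2$. By Lemma 2(d) and (e), its true error is at most $\epsilon$ except with probability $\beta/3$, provided $n$ exceeds $\tilde O((V+\ln(1/\beta))/\epsilon)$.

Here $m=O(V)$ and $\ln|W|=3tmP\ln K$. Substituting these and (2) into the condition on $n$ gives the stated bound. $\square$

### C.4 Proof of Corollary 1

Part 1 follows from Lemma 1. For part 2, the two proofs used smoothness only to place a nearly optimal hypothesis in $\mathcal G$, which is automatic when $\mathcal G=\mathcal H$. Theorem 1 gives (2) with the new value of $\lambda$. $\square$

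## D Proof of Theorem 5

Choose $\mathcal G$ and $Z$ as before. By Lemma 2(a) and (f),
$$|Z|\le(|\mathcal G|+1)^{2^{V+1}}.$$
Define $\Delta$, $K$ and $P$ by the formulas of Theorem 1. Lemma 2(b) gives $\ln\Delta=O(V+\lambda)$, so $\ln K=O(V(\ell+V+\lambda))$.

We claim that a rectangle has order at most $jP$ if all its pairs reach one protocol node of height at most $j$. For $j=0$ the node is a leaf, so the rectangle is constant.

For the inductive step, let $\varphi$ be the query at the node. Let $\Phi_\varphi$ be the potential of Appendix B, computed for the matrix of $\varphi$ on $Z\times\mathcal G$. We show by induction on $\Phi_\varphi(R)$ that a rectangle $R$ at this node has order at most $(j-1)P+\Phi_\varphi(R)$.

- If $\varphi$ is constant on $R$, then all pairs of $R$ reach the same child. The outer induction applies.
- Otherwise, apply Lemma 4 and the covering argument of Appendix B.3 to the matrix of $\varphi$. They give at most $K$ routers of width $K$ that serve all of $R$ and list only subrectangles with smaller $\Phi_\varphi$. The inner induction applies.

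Since $\Phi_\varphi\le P$, the claim follows. In particular, $Z\times\mathcal G$ has order at most $cP$ at width $K$.

Appendix C uses the star number of $\mathcal H$ only through (2). Running the algorithms with order $cP$ and this value of $K$ therefore gives the stated bounds. $\square$
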